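# Minimax Rates for Heavy-Tailed Covariance and Precision Matrices with a Known Zero Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ independent copies of a vector $X\in\mathbb R^p$ whose coordinates have bounded moments of order $r\in(2,4]$. Its covariance matrix $\Sigma$, or its precision matrix $\Omega$, is known to vanish outside a given graph $G$ of maximum degree $d\ge1$. The loss is the spectral norm.

For $r=4$ we determine the large-sample minimax rate for every graph, up to a factor of order $\sqrt{\log p}\,\log\log p$. The rate is $\Gamma(G)/\sqrt n$ for $\Sigma$, and $M^2\Gamma(G)/\sqrt n$ for $\Omega$ with $\|\Omega\|_{L_1}\le M$. Here $\Gamma(G)$ is the largest spectral norm of a matrix that is supported on $G$ and factors contractively through $L_4$. The upper bounds need no relation between $n$ and $p$. The lower bounds hold for $n\ge p^3$, and for $\Omega$ when $M\ge32$ and $n\ge M^2p^3$.

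The parameter $\Gamma(G)$ has order $\sqrt d$ on forests and $d$ on band graphs. It has order $d^{3/4}$ on regular expanders with nontrivial eigenvalues $O(\sqrt d)$ and $d\le p/2$. On these expanders we also treat every $r\in(2,4]$ in the regime $p\ge n$, with $M$ fixed. The rate is then $d^{1-1/r}n^{-(1-2/r)}$ up to a logarithmic factor, provided this quantity is at most one. The bounds given by entrywise Huber estimation have $d$ in place of $d^{1-1/r}$. Our estimators obtain the gain by giving nonzero, possibly negative, weights to entries that are known to be zero.

## Contents

1. Introduction
2. Robust estimators
3. Main results
4. Proofs of main results
5. Examples
6. Discussion

A. Appendix

## 1 Introduction

Covariance and precision matrices with prescribed zeros are basic models of multivariate analysis. They appear in covariance selection [1], in covariance graph models [2] and in banding [3]. For principal component analysis and discriminant analysis the natural loss is the spectral norm. We ask how much a zero pattern helps under this loss when the data are heavy-tailed.

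Let $X=(X_1,\dots,X_p)^T$ have covariance matrix $\Sigma$ and precision matrix $\Omega$. Suppose that the matrix of interest has at most $d$ nonzero off-diagonal entries in each row. If their positions are unknown, the minimax rate for $\Sigma$ under Gaussian sampling is $d\sqrt{\log p/n}$ [4]. CLIME [5] has the same rate for $\Omega$ when $\|\Omega\|_{L_1}$ is bounded. If the positions are known, Levina and Vershynin [6] showed that masking the Gaussian sample covariance gives the leading term $\sqrt{d/n}$, up to logarithms, whatever the pattern. Chen, Gittens and Tropp [7] and Minsker and Wei [8] extended this to other distributions. Their bounds involve the fourth moments of all linear combinations of the coordinates.

Zhu [9] assumed moments of single coordinates only. With moments of order $r\in(2,4]$, that paper estimates each entry of $\Sigma$ by Huber's method with uniform error $(\log p/n)^{1-2/r}$. Plugging the result into CLIME gives spectral error $M^2d(\log p/n)^{1-2/r}$ when $\|\Omega\|_{L_1}\le M$, and the paper proposes the same substitution for banding and other procedures. Related plug-in results are in [10, 11, 12]. These spectral bounds add up the entrywise errors in a row, so they keep the factor $d$ even if the pattern is known.

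We show that, under coordinatewise moments and with a known pattern, neither $d$ nor $\sqrt d$ is the right factor in general. For $r=4$ the right factor is a graph parameter $\Gamma(G)$, defined in (5). For every graph and every sample size we construct an estimator with error $\Gamma(G)/\sqrt n$, up to logarithms in $p$. We prove a matching lower bound for every graph with an edge when $n\ge p^3$. The lower bound also holds for arbitrary $p$ if a subgraph on at most $n^{1/3}$ vertices has a comparable value of $\Gamma$.

Every $d$-regular graph has $\Gamma(G)\ge d^{3/4}$, and optimal expanders attain this order. For them we find the rate $d^{1-1/r}n^{-(1-2/r)}$ for all $r\in(2,4]$, up to a logarithm, when $p\ge n$ and this rate is at most one. The upper bounds carry over to precision matrices through one correction of a CLIME-type pilot. The lower bounds carry over under the conditions of Theorem 6.

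Several ingredients come from elsewhere. In fixed dimension, the empirical likelihood method of [2] already uses known zeros as additional estimating equations. Minimizing the norm of a matrix with prescribed entries goes back to Lovász [13]. Expanders and factorization norms were combined for matrix completion in [14]. The interpolation inequality (12) is standard in Banach space theory [15]. We also use matrix multiplicative weights [16], Lieb's theorem as in [17], and Fourier representations of Schur multipliers [18].

Section 2 defines the estimators and Section 3 states the results. Section 4 contains the proofs, with the lemmas proved in the appendix. Section 5 evaluates $\Gamma(G)$ in examples and compares with entrywise estimators. Section 6 lists what remains open.

## 2 Robust estimators

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $B$, $\|B\|_\infty$ is the largest absolute entry, $\|B\|_{L_1}$ is the largest absolute column sum, and $\operatorname{abs}(B)$ is the matrix of absolute values. The entrywise product is $\circ$, the all-ones matrix is $J$, and $D_u$ is the diagonal matrix with diagonal $u$. For a random variable, $|\xi|_q=(\mathbb E|\xi|^q)^{1/q}$. Throughout, $p\ge3$, $n\ge2$, and
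$$\gamma=1-2/r,\qquad \ell=1+\log\log p .$$
The letters $c,C$ denote positive constants, absolute unless stated otherwise.

Let $G$ be a graph on $\{1,\dots,p\}$ with adjacency matrix $A$. Let $\mathcal E$ be the set of ordered pairs of equal or adjacent vertices. A matrix is *supported on $G$* if it vanishes outside $\mathcal E$. A *taper* is any real $p\times p$ matrix $W$ that equals one on $\mathcal E$. Its other entries are unrestricted. If $\Sigma$ is supported on $G$, then $W\circ\Sigma=\Sigma$. The free entries of $W$ therefore leave the target unchanged, and they can be chosen to cancel noise.

Write $X_{kj}$ for coordinate $j$ of observation $k$. We assume mean zero. For an unknown mean, use halved differences of disjoint pairs of observations; this changes only constants.

**A fixed taper.** Let $\tau=(n/\log p)^{1/r}$ and $\tilde X_{kj}=X_{kj}1\{|X_{kj}|\le\tau\}$. For a symmetric taper $W$, put
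$$\hat\Sigma_W=W\circ\frac1n\sum_{k=1}^n\tilde X_k\tilde X_k^T. \tag{1}$$

**A sequentially chosen taper.** For general graphs we let the taper change from one observation to the next. For a unit vector $u$, define
$$N(W,u)=\sup\Big\{\Big(\sum_j\Big|\sum_iW_{ji}u_iY_i\Big|_4^2\Big)^{1/2}:\ \max_i|Y_i|_4\le1\Big\},$$
where the supremum is over all random vectors $Y$. Let $W(u)$ be a taper minimizing $\|W\|_2+N(W,u)$. In convex minimizations we always take the solution of least Frobenius norm, which is a measurable choice.

Set $t=\sqrt{n/\log p}$ and $\bar X_{kj}=X_{kj}1\{X_{kj}^2\le pt\}$. We replace Huber's score by a redescending one:
$$\psi_t(z)=\frac{z}{1+z^2/t^2},\qquad \Psi_k=\big(\psi_t(\bar X_{kj}\bar X_{ki})\big)_{j,i}.$$
Let $K=C_0\ell\,\Gamma(G)\,t$, with $\Gamma(G)$ as in (5) and an absolute constant $C_0$ fixed in the proof of Theorem 1. Start from $V_0=0$. For $k=1,\dots,n$, compute
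$$\rho_k=\frac{I}{2p}+\frac{\exp(V_{k-1}/K^2)}{2\operatorname{tr}\exp(V_{k-1}/K^2)},\qquad u_k=\big(\sqrt{(\rho_k)_{ii}}\big)_i,\qquad H_k=W(u_k)\circ\Psi_k. \tag{2}$$
Let $S_k$ be the unique solution of $\rho_kS+S\rho_k=H_k\rho_k+\rho_kH_k^T$, and put $V_k=V_{k-1}+S_k^2$. The estimator is
$$\hat\Sigma=\frac1n\sum_{k=1}^nS_k. \tag{3}$$
The matrix $\rho_k$ records the directions in which noise has accumulated. The next taper is chosen to add little noise in those directions.

**The precision matrix.** Split the sample in half, and let $\Sigma_n$ be (1) with $W=J$, computed from the first half. Let $\Omega_0$ minimize $\|\Sigma_n\Omega'-I\|_\infty$ over symmetric $\Omega'$ supported on $G$ with $\|\Omega'\|_{L_1}\le M$. This is a linear program. Apply (1) or (3) to the vectors $\Omega_0X_k/M$ from the second half, and call the result $\hat\Theta$. Put
$$\hat\Omega=2\Omega_0-M^2\hat\Theta. \tag{4}$$

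These estimates need not be supported on $G$. Projecting them in spectral norm onto the positive semidefinite matrices supported on $G$ at most doubles the error.

## 3 Main results

Section 3.1 gives the moment conditions and the results for $\Sigma$. Section 3.2 gives the results for $\Omega$.

### 3.1 Rates of convergence for the covariance matrix

We normalize the moment bound to one. In both conditions $\mathbb EX=0$.

**(A1)** $\max_j\mathbb EX_j^4\le1$.

**(A2)** $\max_j\mathbb E|X_j|^r\le1$ for a given $r\in(2,4]$.

Let $\mathcal R^\Sigma_r(G,n)$ be the minimax value of $\mathbb E\|\hat\Sigma-\Sigma\|_2$ over distributions that satisfy (A2) and have $\Sigma$ supported on $G$. Define
$$\Gamma(G)=\sup\Big\{\|\mathbb E\,aY^T\|_2:\ \max_j|a_j|_{4/3}\le1,\ \max_i|Y_i|_4\le1,\ \mathbb E\,aY^T\text{ is supported on }G\Big\}. \tag{5}$$
The supremum is over pairs of random vectors $a,Y\in\mathbb R^p$ on any probability space. We call the matrices $\mathbb E\,aY^T$ in (5) *admissible*. Their entries lie in $[-1,1]$ by Hölder's inequality, so $1\le\Gamma(G)\le1+\|A\|_2$.

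**Theorem 1.** *Let $G$ be any graph. If (A1) holds and $\Sigma$ is supported on $G$, the estimator (3) satisfies*
$$\mathbb E\|\hat\Sigma-\Sigma\|_2\le C\ell\,\Gamma(G)\sqrt{\frac{\log p}{n}}.$$

**Theorem 2.** *Let $G'$ be a subgraph of $G$ with $m$ vertices and at least one edge. If $n\ge m^3$, then*
$$\mathcal R_4^\Sigma(G,n)\ge c\,\Gamma(G')/\sqrt n .$$

Taking $G'=G$, we obtain for every graph with an edge and all $n\ge p^3$
$$c\,\Gamma(G)\le\sqrt n\,\mathcal R_4^\Sigma(G,n)\le C\ell\sqrt{\log p}\ \Gamma(G).$$

The next bound is explicit and covers heavier tails. Put
$$N_r(W)=\|W\|_2^{2/r}\,\|\operatorname{abs}(W)\|_2^{1-2/r}.$$

**Theorem 3.** *If (A2) holds, $\Sigma$ is supported on $G$, and $W$ is a symmetric taper, then*
$$\mathbb E\|\hat\Sigma_W-\Sigma\|_2\le CN_r(W)\Big(\frac{\log p}{n}\Big)^{\gamma}.$$

For $\kappa\ge1$, call $G$ a *$\kappa$-expander* if it is $d$-regular with $1\le d\le p/2$ and
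$$\|A-(d/p)J\|_2\le\kappa\sqrt d .$$
For an absolute $\kappa$, a uniformly random $d$-regular graph with $3\le d\le p/2$ has this property with probability tending to one as $p\to\infty$ [19, 20].

**Theorem 4.** *Let $G$ be a $\kappa$-expander and $r\in(2,4]$. Then*
$$\mathcal R_r^\Sigma(G,n)\le Cd^{1-1/r}\Big(\frac{\log p}{n}\Big)^\gamma .$$
*This is attained by (1) with weight $-d/(p-d)$ on every pair outside $\mathcal E$. Put $\varrho=\min\{1,d^{1-1/r}n^{-\gamma}\}$. If $p\ge n\varrho^2$, then*
$$\mathcal R_r^\Sigma(G,n)\ge c\varrho .$$
*The constants depend only on $r$ and $\kappa$.*

The condition $p\ge n\varrho^2$ holds whenever $p\ge n$. For $r=4$ it holds for every $n$ if $p\ge d^{3/2}$. In these regimes the sample size needed for a small constant error is $d^{(r-1)/(r-2)}$, up to a factor $\log p$. The entrywise bound requires $d^{r/(r-2)}\log p$ observations.

### 3.2 Rates of convergence for the precision matrix

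Consider the distributions that satisfy (A2) and for which $\Omega$ exists, is supported on $G$, and has $\|\Omega\|_{L_1}\le M$. Let $\mathcal R_r^\Omega(G,M,n)$ be the minimax spectral risk over this class. No bound on $\|\Sigma\|_2$ is imposed.

**Theorem 5.** *For every graph $G$, every $r\in(2,4]$ and every symmetric taper $W$,*
$$\mathcal R_4^\Omega(G,M,n)\le CM^2\ell\,\Gamma(G)\sqrt{\frac{\log p}{n}},\qquad \mathcal R_r^\Omega(G,M,n)\le CM^2N_r(W)\Big(\frac{\log p}{n}\Big)^\gamma .$$
*The bounds are attained by (4), based on (3) and (1) respectively. On a $\kappa$-expander, the taper of Theorem 4 has $N_r(W)\le C\kappa d^{1-1/r}$.*

**Theorem 6.** *Let $M\ge32$.*

1. *If $G'$ is a subgraph of $G$ with $m$ vertices and at least one edge, and $n\ge M^2m^3$, then $\mathcal R_4^\Omega(G,M,n)\ge cM^2\Gamma(G')/\sqrt n$.*
2. *If $G$ is a $\kappa$-expander, $r\in(2,4]$ and $p\ge n\varrho^2$, then $\mathcal R_r^\Omega(G,M,n)\ge c\varrho$, with $c$ depending only on $r$ and $\kappa$.*

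## 4 Proofs of main results

We write $\Gamma=\Gamma(G)$ and $\beta=1/\log p$. For complex random vectors $f,g$ and any matrix $W$,
$$\|W\circ\mathbb Efg^T\|_2\le\|W\|_2\max_j|f_j|_2\max_i|g_i|_2. \tag{6}$$
This follows from $v^T(W\circ\mathbb Efg^T)u=\mathbb E(v\circ f)^TW(u\circ g)$ and the Cauchy–Schwarz inequality.

Theorem 1 rests on four lemmas. The first relates $\Gamma$ to tapers by duality.

**Lemma 1.** *For every unit vector $u$, $\|W(u)\|_2+N(W(u),u)\le5\Gamma$.*

The second separates the two variables in $\psi_t(xy)$.

**Lemma 2.** *For each $\alpha\in[1,2)$ there is a complex measure $\nu_\alpha$ on $\mathbb R$, of total variation at most $C\log(e/(2-\alpha))$, such that*
$$\frac{z^\alpha}{1+z^2}=\int z^{\mathrm i\omega}\,\nu_\alpha(d\omega)\qquad\text{for all }z>0 .$$

Lemma 1 controls the noise on one side of the matrix only. The third lemma turns this into control on both sides.

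**Lemma 3.** *Let $I/(2p)\preceq\rho\preceq I$. The solution $S$ of $\rho S+S\rho=H\rho+\rho H^T$ is symmetric, depends linearly on $H$, and equals $H$ when $H$ is symmetric. Moreover,*
$$\|S\|_2\le C\ell\|H\|_2,\qquad\operatorname{tr}(\rho S^2)\le\operatorname{tr}(H\rho H^T).$$

The fourth shows that it suffices to control the noise along $\rho_k$. Here $\mathbb E_{k-1}$ is expectation given the first $k-1$ observations.

**Lemma 4.** *Let $S_1,\dots,S_n$ be adapted symmetric matrices with $\|S_k\|_2\le K$. Let $V_k=\sum_{l\le k}S_l^2$, and define $\rho_k$ by (2). Then*
$$\mathbb E\Big\|\sum_k(S_k-\mathbb E_{k-1}S_k)\Big\|_2\le3K\log(2p)+\frac2K\sum_k\mathbb E\operatorname{tr}(\rho_kS_k^2).$$

For use in Theorem 5, we prove Theorems 1 and 3 under the weaker hypothesis
$$\mathbb EXX^T=\Theta+Q,\qquad\Theta\text{ symmetric and supported on }G,\qquad Q\succeq0,\qquad\max_jQ_{jj}\le\delta. \tag{7}$$
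The target is $\Theta$, and the theorems are the case $Q=0$. By (6), $\|W\circ Q\|_2\le\delta\|W\|_2$.

**Proof of Theorem 1.** We show that, under (A1) and (7),
$$\mathbb E\|\hat\Sigma-\Theta\|_2\le C\ell\,\Gamma\big(\sqrt{\log p/n}+\delta\big). \tag{8}$$
Condition on the past and drop the index $k$, so that $\rho$, $u$ and $W=W(u)$ are fixed. Put $\varphi_{b,\omega}(x)=\operatorname{sign}(x)|x/\sqrt t|^{b+\mathrm i\omega}$, with value zero at $x=0$. Lemma 2 with $z=|xy|/t$ gives
$$\psi_t(xy)=t\int\varphi_{0,\omega}(x)\varphi_{0,\omega}(y)\,\nu_1(d\omega), \tag{9}$$
$$xy-\psi_t(xy)=t\int\varphi_{2,\omega}(x)\varphi_{2,\omega}(y)\,\nu_1(d\omega), \tag{10}$$
$$xy-\psi_t(xy)=t\int\varphi_{1+\beta,\omega}(x)\varphi_{1+\beta,\omega}(y)\,\nu_{2-\beta}(d\omega). \tag{11}$$

*Size.* By (9), (6) and Lemma 1, $\|H\|_2\le C\Gamma t$. Lemma 3 then gives $\|S\|_2\le C_0\ell\Gamma t=K$, which fixes $C_0$.

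*Bias.* We have $|\varphi_{2,\omega}(\bar X_j)|_2\le1/t$. Hence (10) and (6) give
$$\|W\circ\mathbb E(\bar X\bar X^T-\Psi)\|_2\le C\Gamma/t .$$
Next,
$$|\mathbb E(X_iX_j-\bar X_i\bar X_j)|\le\mathbb E\big[\max(X_i^2,X_j^2)\,1\{\max(X_i^2,X_j^2)>pt\}\big]\le\frac2{pt}.$$
It follows that $\|W\circ\mathbb E(XX^T-\bar X\bar X^T)\|_2\le2\|W\|_F/(pt)\le10\Gamma/t$. Since $W\circ\Theta=\Theta$, we get $\|\mathbb EH-\Theta\|_2\le C\Gamma(1/t+\delta)$. The linear map of Lemma 3 fixes $\Theta$, so
$$\|\mathbb ES-\Theta\|_2\le C\ell\,\Gamma(1/t+\delta).$$

*Variance.* Let $\zeta\sim N(0,\rho)$ be independent of $X$. Then $\mathbb E\operatorname{tr}(H\rho H^T)=\mathbb E\|H\zeta\|_2^2$. By (11),
$$H=D_{\bar X}WD_{\bar X}-\int D_{f_\omega}WD_{f_\omega}\,\nu_{2-\beta}(d\omega),\qquad f_{\omega,j}=\sqrt t\,\varphi_{1+\beta,\omega}(\bar X_j).$$
Here $|f_{\omega,j}|\le p^{\beta/2}|X_j|=\sqrt e\,|X_j|$.

Let $f$ be $\bar X$ or one of the $f_\omega$. Independence gives $|f_i\zeta_i|_4\le Cu_i$. Apply Cauchy–Schwarz, and then Lemma 1 to real and imaginary parts:
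$$\mathbb E\|D_fWD_f\zeta\|_2^2\le\sum_j|f_j|_4^2\,\Big|\sum_iW_{ji}f_i\zeta_i\Big|_4^2\le C\Gamma^2 .$$
The measure $\nu_{2-\beta}$ has total variation at most $C\ell$. Minkowski's inequality and Lemma 3 therefore give $\mathbb E\operatorname{tr}(\rho S^2)\le C\ell^2\Gamma^2$.

*Conclusion.* The three bounds hold conditionally at every step. By Lemma 4,
$$\mathbb E\|\hat\Sigma-\Theta\|_2\le C\ell\,\Gamma\Big(\frac{t\log p}{n}+\frac1t+\delta\Big),$$
which is (8). $\square$

**Proof of Theorem 3.** Let $W$ act on complex random vectors with the norm $(\sum_i|Y_i|_q^2)^{1/2}$. Its operator norm is at most $\|W\|_2$ for $q=2$, and at most $\|\operatorname{abs}(W)\|_2$ for $q=\infty$. The Riesz–Thorin theorem for mixed norms [21] gives
$$\sum_j|(WY)_j|_r^2\le N_r(W)^2\sum_i|Y_i|_r^2. \tag{12}$$
Also $\|W\|_2\le N_r(W)$. From (A2) and $r\le4$,
$$|X_j-\tilde X_j|_{r/(r-1)}\le\tau^{2-r},\qquad|\tilde X_j^2|_{r/(r-2)}\le\tau^{4-r}.$$

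Let $Y$ be $X$ or $\tilde X$, and let $u$ be a unit vector. Coordinate $j$ of $(W\circ\mathbb E(X-\tilde X)Y^T)u$ is $\mathbb E[(X_j-\tilde X_j)(WD_uY)_j]$. By Hölder's inequality and (12), this vector has norm at most $N_r(W)\tau^{2-r}$. Now
$$XX^T-\tilde X\tilde X^T=(X-\tilde X)X^T+\tilde X(X-\tilde X)^T,$$
and $W$ is symmetric. Hence
$$\|\mathbb E\hat\Sigma_W-\Theta\|_2\le N_r(W)(2\tau^{2-r}+\delta).$$

The summand $H=D_{\tilde X}WD_{\tilde X}$ has $\|H\|_2\le\tau^2N_r(W)$. By Hölder's inequality and (12) again,
$$u^T(\mathbb EH^2)u=\sum_j\mathbb E\big[\tilde X_j^2(WD_u\tilde X)_j^2\big]\le\tau^{4-r}N_r(W)^2 .$$
The matrix Bernstein inequality [17, Theorem 6.1.1] states the following. A sum of independent centered symmetric matrices, each of norm at most $b$ and with total variance of norm $v$, has expected norm at most $\sqrt{2v\log(2p)}+b\log(2p)/3$. Since $\tau^{-r}=\log p/n$, we conclude that
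$$\mathbb E\|\hat\Sigma_W-\Theta\|_2\le CN_r(W)\big((\log p/n)^\gamma+\delta\big). \tag{13}$$
$\square$

**Proof of the upper bound in Theorem 4.** The stated taper is $W=(A+I-(d/p)J)/(1-d/p)$. It has $\|W\|_2\le4\kappa\sqrt d$, and its absolute row sums are at most $3d$. Thus $N_r(W)\le C\kappa d^{1-1/r}$, and Theorem 3 applies. $\square$

**Proof of Theorem 5.** Let $\lambda=\|\Sigma_n-\Sigma\|_\infty$. Each product $\tilde X_i\tilde X_j$ is bounded by $\tau^2$, has variance at most $\tau^{4-r}$, and has bias at most $2\tau^{2-r}$. Bernstein's inequality and a union bound give $\mathbb E\lambda\le C(\log p/n)^\gamma$.

The matrix $\Omega$ is feasible in the pilot program, so $\|\Sigma_n\Omega_0-I\|_\infty\le M\lambda$. With $\Delta=\Omega_0-\Omega$, this gives $\|\Sigma\Delta\|_\infty\le2M\lambda$. Since $\|\Delta\|_{L_1}\le2M$, every diagonal entry of $\Delta\Sigma\Delta$ is at most $4M^2\lambda$.

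Given the first half of the sample, $Y=\Omega_0X/M$ satisfies (A2) by Minkowski's inequality. Its covariance is
$$\mathbb EYY^T=\frac{2\Omega_0-\Omega}{M^2}+\frac{\Delta\Sigma\Delta}{M^2}.$$
This is (7) with $\Theta=(2\Omega_0-\Omega)/M^2$ and $\delta=4\lambda$. Moreover $\hat\Omega-\Omega=-M^2(\hat\Theta-\Theta)$. Apply (8) or (13), and average over the first half. $\square$

We turn to the lower bounds. Let $(L,R)$ be a partition of the vertices. Extend $s\in\{\pm1\}^L$ by ones on $R$, and let $s^j$ be $s$ with coordinate $j$ reversed. We use the following form of Assouad's lemma [22].

**Lemma 5.** *Suppose that the $L\times R$ block of the target matrix under $P_s$ is $D_sB$. Suppose also that $\mathrm{TV}(P_s^n,P_{s^j}^n)\le\delta_j$ for all $s$ and all $j\in L$. For any $u,v$ of norm at most one, the minimax spectral risk is at least*
$$\sum_{j\in L}|v_j|\,|(Bu)_j|\,(1-\delta_j).$$

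We also use a standard bound. If the eigenvalues of $F_1$ and $F_2$ lie in $[\sigma/2,2\sigma]$, then
$$\mathrm{KL}\big(N(\mu_1,F_1),N(\mu_2,F_2)\big)\le C\big(\|\mu_1-\mu_2\|_2^2/\sigma+\|F_1-F_2\|_F^2/\sigma^2\big). \tag{14}$$

**Proof of Theorem 2 and Theorem 6(1).** In the covariance problem set $M=32$. Put $\sigma=2/M$. Coordinates outside $G'$ can be taken to be independent $N(0,\sigma)$, so we work on the $m$ vertices of $G'$. Let $n_1=C_1n$ for a large constant $C_1$. Then $M^2m^3/n_1$ is as small as we wish. Put $\epsilon=1/(64\sqrt{n_1})$.

*Step 1: a large block.* There are an admissible matrix for $G'$ and a partition $(L,R)$ such that the $L\times R$ block $B$ has $\|B\|_2\ge\Gamma(G')/16$. If $\Gamma(G')\le4$, use a single edge. Otherwise take an admissible matrix of norm at least $\Gamma(G')/2$. Its off-diagonal part has norm at least $\Gamma(G')/4$. That part is four times the expected $L\times R$ block, padded with zeros, under a uniformly random partition. So some partition works.

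Write $B_{ji}=\int a_jy_i\,d\mu$, with $\mu$ a probability measure, $\int|a_j|^{4/3}d\mu\le1$ and $\int y_i^4d\mu\le1$. For $j\in L$, put
$$x_j=|a_j|^{1/3},\qquad\eta_j=\operatorname{sign}(a_j)|a_j|^{2/3},\qquad f=4\|\eta\|_2^2/n_1 .$$
Then $a_j=x_j\eta_j$, $\int x_j^4d\mu\le1$, $\int\eta_j^2d\mu\le1$ and $\int f\,d\mu\le4m/n_1\le1$. On $\{f>0\}$ let $h=\eta/\sqrt{n_1f}$, so that $\|h\|_2=1/2$.

*Step 2: the heavy-tailed component.* With probability $1-\int f\,d\mu$, let $U=0$. Otherwise draw a point from the normalized measure $f\,d\mu$. Given this point, draw
$$\xi\sim N\big(s\circ h,\ I-(s\circ h)(s\circ h)^T\big)$$
and set
$$U_j=\tfrac18f^{-1/4}x_j\xi_j\quad(j\in L),\qquad U_i=\tfrac18f^{-1/4}y_i\quad(i\in R).$$
Finally multiply $U$ by an independent random sign.

Then $\mathbb EU=0$. Since $\mathbb E\xi_j^4\le3$, every coordinate has $|U_j|_4\le1/4$. For $j\in L$ and $i\in R$,
$$\mathbb EU_jU_i=\frac{s_j}{64}\int f^{1/2}x_jh_jy_i\,d\mu=\epsilon s_jB_{ji}.$$
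The conditional second moment matrix of $\xi$ is $I$. Hence the block-diagonal part $F$ of $\mathbb EUU^T$ does not depend on $s$. By Cauchy–Schwarz, $\operatorname{tr}F\le m\sqrt{4m/n_1}\le\sigma/2$.

*Step 3: the full model.* Pad $B$ with zeros and let $T=(\epsilon/\sigma)(B+B^T)$. Then $\|T\|_2\le\|T\|_{L_1}\le\epsilon m/\sigma\le1/2$. Put $Q=0$ in the covariance problem and $Q=T^2(I-T)^{-1}\succeq0$ in the precision problem.

With $q=1/(100n)$, let $U'$ be $N(0,\sigma D_sQD_s/q)$ with probability $q$, and zero otherwise. Since $Q_{jj}\le2m(\epsilon/\sigma)^2$, we have $|U'_j|_4^2\le CMm\sqrt n/n_1\le1/16$. Let $Z\sim N(0,\sigma I-F)$, so that $|Z_j|_4\le1/2$.

Take $X=U+U'+Z$ with independent summands. It satisfies (A1), and its covariance is $\sigma D_s(I+T+Q)D_s$. In the covariance problem this is supported on $G'$, with $L\times R$ block $\epsilon D_sB$. In the precision problem its inverse is $\sigma^{-1}D_s(I-T)D_s$. That matrix is supported on $G'$, has $L_1$ norm at most $M$, and has $L\times R$ block $-\epsilon\sigma^{-2}D_sB$.

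*Step 4: testing one sign.* Reveal all the variables used to construct $X$. By (14), reversing $s_j$ changes the law of the variables behind $U$ by a divergence of at most $C\int fh_j^2\,d\mu\le C/n_1$. All $n$ copies of $U'$ vanish with probability at least $0.99$. The law of $Z$ does not depend on $s$. Pinsker's inequality therefore gives $\delta_j\le1/2$ when $C_1$ is large.

Apply Lemma 5 with the leading singular vectors of $B$. The risk is at least $\epsilon\|B\|_2/2$ for $\Sigma$, and at least $\epsilon\sigma^{-2}\|B\|_2/2$ for $\Omega$. $\square$

**Proof of the lower bound in Theorem 4 and of Theorem 6(2).** Constants may depend on $r$ and $\kappa$. Choose a partition $(L,R)$ crossed by at least $pd/4$ edges. Let $A_0$ and $A_1$ be the $L\times R$ blocks of $(d/p)J$ and $A-(d/p)J$, padded with zeros. For a small constant $c_0$, put
$$\sigma=\frac1{16},\qquad q=\min\Big\{\frac1{100n},\ d^{-(r-1)/(r-2)}\Big\},\qquad b=\frac{c_0^2\,q^\gamma d^{-1/r}}{\sigma}.$$
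Then $qd\le1$ and $c\,c_0^2\varrho\le bd\le16c_0^2\varrho$.

Let $T_i=b(A_i+A_i^T)$ and $T=T_0+T_1$. The matrix $T$ is $b$ times the adjacency matrix of the cut. We have
$$\|T\|_{L_1}\le bd,\qquad\|T_0\|_F\le bd,\qquad\|T_1\|_2\le\kappa b\sqrt d .$$
We construct a distribution with covariance $\sigma D_s(I+T)D_s$ in the covariance problem, and $\sigma D_s(I-T)^{-1}D_s$ in the precision problem. For small $c_0$ these meet the support and norm constraints. Both have the form $\sigma D_s(I+T_1+\Lambda+Q)D_s$. In the first case $\Lambda=T_0$ and $Q=0$. In the second,
$$\Lambda=(I-T)^{-1}-(I-T_1)^{-1},\qquad Q=T_1^2(I-T_1)^{-1}.$$
The resolvent identity gives $\|\Lambda\|_F\le4bd$. Also $Q\succeq0$ and $\|Q\|_2\le2\kappa^2b^2d\le Cc_0^4q^\gamma$.

Let $\zeta_j$, $j\in L$, be independent, equal to $\pm1$ with probability $q/2$ each and zero otherwise. Set
$$U_j=c_0q^{-1/r}s_j\zeta_j\quad(j\in L),\qquad U_i=c_0(qd)^{-1/r}\sum_{j\in L}(A_1)_{ji}\zeta_j\quad(i\in R).$$
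Each column of $A_1$ has entries in $[-1,1]$ and squared norm at most $d$. Rosenthal's inequality gives
$$\mathbb E\Big|\sum_j(A_1)_{ji}\zeta_j\Big|^r\le C\big(qd+(qd)^{r/2}\big)\le Cqd .$$
Thus $|U_j|_r\le Cc_0$ for every coordinate. Moreover $\mathbb EUU^T=\sigma D_sT_1D_s+F$. Here $F$ is block diagonal, does not depend on $s$, and has $\|F\|_2\le c_0^2\kappa^2(qd)^\gamma\le c_0^2\kappa^2$.

Let $U'$ be $N(0,\sigma D_sQD_s/q)$ with probability $q$, and zero otherwise. Then
$$|U'_j|_r\le Cc_0^2\,q^{1/r+(\gamma-1)/2}=Cc_0^2 .$$
Let $Z\sim N(0,\sigma I+\sigma D_s\Lambda D_s-F)$. For small $c_0$, this covariance has eigenvalues in $[\sigma/2,2\sigma]$, so $|Z_j|_r\le1/2$. The independent sum $X=U+U'+Z$ then satisfies (A2) and has the required covariance.

Reversing $s_j$ affects $U$ only if $\zeta_j\ne0$, and affects $U'$ only on an event of probability $q$. For $Z$, use (14) and Pinsker's inequality. Writing $\Lambda_j$ for column $j$ of $\Lambda$, we may take $\delta_j=2nq+C\sqrt n\,\|\Lambda_j\|_2$. Since $n\varrho^2\le p$,
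$$\sum_{j\in L}\delta_j\le\frac p{50}+C\sqrt{np}\,\|\Lambda\|_F\le\frac p{50}+Cc_0^2\,p\le\frac p8 .$$

Let $d_j\le d$ be the number of neighbors of $j$ in $R$. Apply Lemma 5 with all entries of $u$ and $v$ equal to $p^{-1/2}$. In both problems the risk is at least
$$\frac{\sigma b}{p}\sum_{j\in L}d_j(1-\delta_j)\ge\frac{\sigma b}{p}\Big(\frac{pd}4-\frac{pd}8\Big)\ge c\varrho .\qquad\square$$

## 5 Examples

We report no simulations. This section evaluates the rates for some standard graphs and compares them with the risk of entrywise estimators.

### 5.1 Values of $\Gamma(G)$

**Proposition 1.**

1. *If $G$ contains a complete bipartite graph with parts of sizes $k$ and $l$, then $\Gamma(G)\ge\sqrt{kl}$.*
2. *If $G$ is $d$-regular with $d\ge1$, then $\Gamma(G)\ge d^{3/4}$.*
3. *For every taper $W$, $\Gamma(G)\le N_4(W)$.*

*Proof.* For part 1, let $a$ and $Y$ be the indicator vectors of the two parts.

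For part 2, let $w$ be a uniformly random vertex. Put $a_j=p^{3/4}1\{w=j\}$ and $Y_i=(p/d)^{1/4}A_{wi}$. These meet the moment constraints in (5), and $\mathbb E\,aY^T=d^{-1/4}A$.

For part 3, an admissible $B$ equals $W\circ B$. Hence $|(Bu)_j|\le|(WD_uY)_j|_4$. Now apply (12), which does not require $W$ to be symmetric. $\square$

Proposition 1 and the bound $\Gamma(G)\le1+\|A\|_2$ give the following orders.

| Graph of maximum degree $d$ | $\Gamma(G)$ | $\lVert A\rVert_2$ |
|---|---|---|
| Forest | $d^{1/2}$ | $d^{1/2}$ |
| $\kappa$-expander, $\kappa$ fixed | $d^{3/4}$ | $d$ |
| Such an expander with each vertex replaced by $k$ twins | $d^{3/4}k^{1/4}$ | $d$ |
| Band graph | $d$ | $d$ |

For the third row, take the Kronecker product of the admissible matrix, and of the taper, with the $k\times k$ all-ones matrix. The last row shows that a banded entrywise estimator has the optimal dependence on the bandwidth under (A1) when $n\ge Cd^3$.

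### 5.2 Comparison with entrywise estimators

Call an estimator *entrywise* if it is supported on $G$ and its $(i,j)$ entry depends only on the observations of $X_i$ and $X_j$. The Huber matrix of [9], set to zero outside $G$, is an example. This remains true when its thresholds are chosen by the quantile rule of that paper.

**Proposition 2.** *Let $G$ be any graph and $n^\gamma\ge p$. Every entrywise estimator has worst-case risk at least $c(1+\|A\|_2)n^{-\gamma}$ over the class defining $\mathcal R_r^\Sigma(G,n)$. The constant depends only on $r$.*

*Proof.* Put $\sigma=1/16$, $q=4^{-1/\gamma}/n$ and $b=q^\gamma/4$, so that $bp\le\sigma$. Let $P_0=N(0,\sigma I)$. Under $P_1$, let $X=Z+U$ with independent summands. Here $Z\sim N(0,\sigma I-b(J-A-I))$, and $U$ equals $\pm\frac12q^{-1/r}(1,\dots,1)^T$ with probability $q/2$ each and is zero otherwise. Both laws belong to the class, and $\Sigma_1-\Sigma_0=b(A+I)$.

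Under $P_1$, all $n$ copies of $U$ vanish with probability at least $1/2$. Given this event, each pair of coordinates in $\mathcal E$ has the same law as under $P_0$. We may assume that the risk under $P_0$ is finite. The conditional mean of the estimator then equals its mean $\bar\Sigma$ under $P_0$. By Jensen's inequality, the two risks are at least $\|\bar\Sigma-\Sigma_0\|_2$ and $\frac12\|\bar\Sigma-\Sigma_1\|_2$. One of them is at least $b\|A+I\|_2/3$. $\square$

So on an expander, under (A1) and with $n\ge p^2$, every entrywise estimator loses a factor $d^{1/4}$, up to logarithms, against (1).

## 6 Discussion

Under coordinatewise moment conditions, the difficulty of estimation depends on the structure of the zero pattern and not only on its degree. An extreme observation disturbs many entries at once. The entries known to be zero reveal part of this disturbance, and $\Gamma(G)$ measures the part that they cannot reveal.

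Three questions remain open.

- For a general graph, our lower bound needs $n\ge p^3$ or a small subgraph with comparable $\Gamma$. We have not determined the risk of every graph when $p\gg n$.
- For $r<4$ we have proved matching bounds only on expanders. We do not know the analogue of $\Gamma(G)$ for all graphs.
- The estimator (1) with the expander taper is explicit, as is the version of (4) built on it. We do not claim that $\Gamma(G)$ or the tapers $W(u)$ can be computed in polynomial time.

All our results take the graph as given. It may also be selected from an independent sample, provided that it contains the true support.

## A Appendix

**Proof of Lemma 1.** Let $\mathcal A$ be the set of matrices $\mathbb E\,aY^T$ with $\sum_j|a_j|_{4/3}^2\le1$ and $\max_i|Y_i|_4\le1$. It is bounded and symmetric about zero. It is also convex. To see this, mix two pairs $(a,Y)$ with probabilities $\pi$ and $1-\pi$, and use
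$$\big(\pi x^{4/3}+(1-\pi)y^{4/3}\big)^{3/2}\le\pi x^2+(1-\pi)y^2\qquad(x,y\ge0).$$
By the duality of $L_{4/3}$ and $L_4$, $N(W,u)=\sup_{B\in\mathcal A}\langle W,BD_u\rangle$.

The norm $\|W\|_2+N(W,u)$ is therefore the support function of
$$\mathcal T=\{T'+BD_u:\ T'\text{ has nuclear norm at most }1,\ B\in\mathcal A\},$$
a bounded symmetric convex neighborhood of zero. Its minimum over tapers is the distance, in this norm, from $J$ to the matrices that vanish on $\mathcal E$. By the Hahn–Banach theorem, this distance equals
$$\sup\{\langle J,T\rangle:\ T\in\mathcal T,\ T\text{ supported on }G\}.$$

Fix such a $T=T'+(\mathbb E\,aY^T)D_u$. By the singular value decomposition, $T'=\mathbb E\,a'Y'^T$ for centered jointly Gaussian vectors with $\mathbb E\|a'\|_2^2\le1$ and $\mathbb E\|Y'\|_2^2\le1$. Take them independent of $(a,Y)$. Then
$$T=\mathbb E(a+a')(D_uY+Y')^T .$$
Put $\bar v_j=|a_j+a'_j|_{4/3}$ and $\bar u_i=|u_iY_i+Y_i'|_4$. We have $\|\bar v\|_2\le2$ and $\|\bar u\|_2\le1+3^{1/4}$. Divide each variable by its norm, with $0/0=0$. This gives $T=D_{\bar v}B'D_{\bar u}$ with $B'$ admissible. Hence
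$$\langle J,T\rangle=\bar v^TB'\bar u\le2(1+3^{1/4})\Gamma\le5\Gamma .\qquad\square$$

**Proof of Lemma 2.** For $0<\operatorname{Re}w<2$,
$$\int_0^\infty\frac{z^{w-1}}{1+z^2}\,dz=\frac{\pi}{2\sin(\pi w/2)}.$$
Fourier inversion in the variable $\log z$ gives the representation with
$$\nu_\alpha(d\omega)=\frac{d\omega}{4\sin(\pi(\alpha-\mathrm i\omega)/2)}.$$
The squared modulus of this sine is $\sin^2(\pi\alpha/2)+\sinh^2(\pi\omega/2)$. Its modulus is thus at least $\max\{2-\alpha,\sinh(\pi|\omega|/2)\}$. Integrating the reciprocal gives the bound on the total variation. $\square$

**Proof of Lemma 3.** In an orthonormal eigenbasis of $\rho$, with eigenvalues $\lambda_i$,
$$S_{ij}=\frac{\lambda_jH_{ij}+\lambda_iH_{ji}}{\lambda_i+\lambda_j}.$$
The first three assertions follow. By convexity, $(\lambda_i+\lambda_j)S_{ij}^2\le\lambda_jH_{ij}^2+\lambda_iH_{ji}^2$. Summing over $i,j$ gives the trace inequality.

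Write $S=H'+H'^T$ with $H'_{ij}=H_{ij}z^2/(1+z^2)$ and $z=\sqrt{\lambda_j/\lambda_i}$. Lemma 2 with $\alpha=2-\beta$ gives
$$H'=\int\rho^{-(\beta+\mathrm i\omega)/2}\,H\,\rho^{(\beta+\mathrm i\omega)/2}\,\nu_{2-\beta}(d\omega).$$
Hence $\|H'\|_2\le C\ell\,(2p)^{\beta/2}\|H\|_2\le C\ell\|H\|_2$. $\square$

**Proof of Lemma 4.** Let $\Phi_k=\operatorname{tr}\exp(V_k/K^2)$. We use the Golden–Thompson inequality $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ and the bound $e^x\le1+2x$ on $[0,1]$. Since $\exp(V_{k-1}/K^2)\preceq2\Phi_{k-1}\rho_k$,
$$\Phi_k\le\Phi_{k-1}\big(1+4\operatorname{tr}(\rho_kS_k^2)/K^2\big).$$
Taking logarithms and summing gives
$$\|V_n\|_2\le K^2\log p+4\sum_k\operatorname{tr}(\rho_kS_k^2). \tag{15}$$

Let $\theta=\pm1/(2K)$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and the logarithm is operator monotone,
$$\log\mathbb E_{k-1}e^{\theta S_k-\theta^2S_k^2}\preceq\log(I+\theta\,\mathbb E_{k-1}S_k)\preceq\theta\,\mathbb E_{k-1}S_k .$$
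Lieb's theorem gives $\mathbb E\operatorname{tr}e^{B+Y}\le\operatorname{tr}e^{B+\log\mathbb Ee^Y}$ for a fixed symmetric $B$ and a random symmetric $Y$ [17, Chapter 3]. Put $\Xi=\sum_k(S_k-\mathbb E_{k-1}S_k)$. Applying this inequality conditionally, for $k=n,\dots,1$, yields
$$\mathbb E\operatorname{tr}\exp(\theta\,\Xi-\theta^2V_n)\le p .$$
Add the bounds for the two signs of $\theta$ and use Jensen's inequality. This gives
$$\mathbb E\|\Xi\|_2\le2K\log(2p)+\frac{\mathbb E\|V_n\|_2}{2K}.$$
Now insert (15). $\square$

**Proof of Lemma 5.** Let $\hat B$ be the $L\times R$ block of an estimator. Its spectral loss under $P_s$ is at least
$$\sum_j|v_j|\,\big|(\hat Bu)_j-s_j(Bu)_j\big| .$$
Average over uniform $s$, and pair $s$ with $s^j$ in term $j$. The laws $P_s^n$ and $P_{s^j}^n$ have common mass at least $1-\delta_j$. Since $|z-b|+|z+b|\ge2|b|$, the average of term $j$ is at least $|v_j|\,|(Bu)_j|\,(1-\delta_j)$. $\square$
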